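# On the Mean Squared Error of the OLP Estimator: A Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract:* - Lando and Ortobelli computed the mean squared error of the OLP estimator of $E(Y|X)$ for a Gaussian pair with standard marginals. In their computation, the $k$ equiprobable intervals are known and the sum over each interval is divided by its expected count $n/k$. We derive their formula from one observation: given the interval that contains $X$, the estimator and its target are independent and have the same mean. In the same setting, for any Gaussian pair with correlation $\rho\neq0$, we deduce that the error vanishes if and only if $k\to\infty$ and $k/n\to0$. For $0<|\rho|<1$, this criterion also holds when the observed counts are used.

*Key-Words:* - Conditional Expectation, OLP Estimator, Mean Squared Error, Consistency, Regressogram.

## 1 Introduction

This paper concerns the error made when a conditional expectation $g(X)=E(Y|X)$ is estimated from $n$ observations. The OLP method, studied by Lando and Ortobelli [1], cuts the real line into $k$ equiprobable intervals and averages the responses in each. It is therefore a partitioning estimate, or regressogram (see [2, Chapter 4]). The main result of [1], Proposition 1, is an exact formula for the mean squared error (MSE) when the pair is standard Gaussian and the intervals are known. A consistency criterion, Corollary 2, is stated there as a consequence, without a separate proof.

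The proof in [1] expands the squared error, separates the diagonal and off-diagonal pairs of observations, and evaluates the resulting Gaussian moments. A shorter route is offered by the classical theory of projection estimators, which goes back to Čencov [3] (see also [4], and [5] for histograms). We recall it in Section 2.2. A related expression for the risk of a regressogram with bounded responses is given by Arlot [6, Proposition 1].

Here we condition on the interval that contains $X$. The error then becomes a centered sum of independent terms, and the formula follows by adding their variances. The device is borrowed from the classical prediction interval, where a sample mean minus a new observation has variance $\sigma^2(1+1/n)$. The formula itself belongs to [1], and our contribution is the shorter derivation.

Section 2 defines the estimator, and Section 3 contains the whole proof of the formula. Section 4 treats consistency, and Section 5 concludes.

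## 2 Problem Formulation

Let $(X,Y)$ be a Gaussian vector with means $\mu_X,\mu_Y$, standard deviations $\sigma_X,\sigma_Y>0$ and correlation $\rho$, so that

$$g(X)=E(Y|X)=\mu_Y+\rho\sigma_Y\frac{X-\mu_X}{\sigma_X}. \tag{1}$$

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(X,Y)$, which are also independent of $(X,Y)$ itself.

### 2.1 The OLP Method

Fix $k\ge1$ and put $q_j=F_X^{-1}(j/k)$, with $q_0=-\infty$ and $q_k=+\infty$. Each interval $I_j=\{x\in\mathbb R:q_{j-1}<x\le q_j\}$ has probability $1/k$. As in Proposition 1 of [1], the percentiles $q_j$ are assumed known throughout. Let $J$ be the index of the interval that contains $X$. The estimator is

$$\hat g_{OLP}(X)=\frac1n\sum_{i=1}^n Z_i,\qquad Z_i=k\,y_i\,1_{\{x_i\in I_J\}}, \tag{2}$$

and its error is $MSE=E[(\hat g_{OLP}(X)-g(X))^2]$.

In (2), the sum of the responses in an interval is divided by the expected count $n/k$. This is the estimator used in the proof in [1]. That paper first introduces the method with the observed count, which it then identifies with $n/k$. The two versions have different errors, so we treat the observed count separately at the end of Section 4.

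### 2.2 The Projection Method

For comparison only, we outline the classical argument. The functions $\sqrt k\,1_{I_j}$ are orthonormal under the law of $X$, and (2) is an expansion in this system with unbiased empirical coefficients. Pythagoras' theorem splits the MSE into an approximation error and an estimation error. Parseval's identity expresses each of them through the coefficients. Finally, one computes the variance of each empirical coefficient and sums.

The proof below reaches the same two terms with the variance computation alone. It needs no basis, no preliminary splitting of the error and no Parseval identity.

## 3 On the Mean Squared Error

The following statement is Proposition 1 of [1].

**Proposition 1.** *Suppose that $(X,Y)$ is Gaussian with standard marginals and correlation $\rho\in[-1,1]$. Let $f$ be the standard normal density, with $f(\pm\infty)=0$. For all $n,k\ge1$, the estimator (2), with known percentiles, satisfies*

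$$MSE=\frac kn+\rho^2\left\{1-\Big(1+\frac1n\Big)\,k\sum_{j=1}^k\big[f(q_{j-1})-f(q_j)\big]^2\right\}. \tag{3}$$

**Proof**

Given $J=j$, the variables $g(X),Z_1,\dots,Z_n$ are independent, since they are functions of $X,(x_1,y_1),\dots,(x_n,y_n)$ respectively and the condition involves only $X$. They also have a common mean $a_j$:

$$E(Z_i|J=j)=kE\big(Y1_{\{X\in I_j\}}\big)=E(g(X)|J=j)=:a_j .$$

Thus, given $J$, the error $\frac1n\sum_i Z_i-g(X)$ is centered, and its mean square is the sum of the variances of its terms:

$$\frac1n\big[E(Z_1^2|J)-a_J^2\big]+\big[E(g(X)^2|J)-a_J^2\big].$$

Whatever the value of $(x_1,y_1)$, the point $X$ falls in the same interval as $x_1$ with probability $1/k$, so $E(Z_1^2)=kE(Y^2)$. Taking expectations, we get

$$MSE=\frac kn E(Y^2)+E\big(g(X)^2\big)-\Big(1+\frac1n\Big)E(a_J^2). \tag{4}$$

With standard marginals, $E(Y^2)=1$ and $g(X)=\rho X$. Since $xf(x)=-f'(x)$,

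$$a_j=k\rho\int_{I_j}xf(x)\,dx=k\rho\,[f(q_{j-1})-f(q_j)].$$

Substituting $E(a_J^2)=\frac1k\sum_j a_j^2$ into (4) gives (3). ∎

The derivation of (4) used only that the intervals are equiprobable and that $E(Y^2)<\infty$. In particular, (4) holds for arbitrary means and variances.

## 4 On the Number of Intervals

We now let $k=k(n)$ be any deterministic sequence of positive integers. The next statement is Corollary 2 of [1], in the setting of Proposition 1 from which it is deduced there, with the case $|\rho|=1$ added. The partitions for successive $k$ are not nested, so martingale convergence does not apply directly. Fatou's lemma is enough.

**Corollary 2.** *Suppose that $(X,Y)$ is Gaussian, with arbitrary means, positive variances and $\rho\ne0$. For the estimator (2), with known percentiles, $MSE\to0$ as $n\to\infty$ if and only if $k\to\infty$ and $k/n\to0$.*

**Proof**

Put $U=(X-\mu_X)/\sigma_X$ and $m_k=E(U|J)$, and let

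$$D_k=E[(U-m_k)^2]=1-E(m_k^2).$$

This is the loss from grouping a normal variable, as in Cox [7]. By (1), $a_J=\mu_Y+\rho\sigma_Ym_k$, so (4) reads

$$MSE=\rho^2\sigma_Y^2D_k+\frac knE(Y^2)-\frac1nE(a_J^2).$$

The last term tends to zero because $E(a_J^2)\le E(Y^2)$, and the other two are nonnegative. Hence $MSE\to0$ if and only if $D_{k(n)}\to0$ and $k/n\to0$.

Every $D_k$ is positive, because $U$ has a density while $m_k$ takes finitely many values. So $D_{k(n)}\to0$ forces $k(n)\to\infty$.

Conversely, let $\Phi$ be the standard normal distribution function. The mean $m_k$ lies between $\Phi^{-1}((J-1)/k)$ and $\Phi^{-1}(J/k)$. Both arguments are within $1/k$ of $\Phi(U)\in(0,1)$, so $m_k\to U$ pointwise as $k\to\infty$. Fatou's lemma gives $\liminf E(m_k^2)\ge E(U^2)=1$, that is, $D_k\to0$. ∎

The results of [1] stated above are now proved. It remains to see what changes when we divide by the observed count. Let $N$ be the number of $x_i$ in $I_J$. Let $\tilde g(X)$ be the average of the corresponding $y_i$, with $\tilde g(X)=0$ when $N=0$.

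**Proposition 3.** *Suppose that $(X,Y)$ is Gaussian with positive variances and that the percentiles are known. Put $c=E(a_J^2)$ and $v=E(Y^2)-c$. Then $N$ is binomial with parameters $n$ and $1/k$, and*

$$E[(\tilde g(X)-g(X))^2]=\rho^2\sigma_Y^2D_k+v\,E\big(N^{-1};\,N\ge1\big)+c\,P(N=0). \tag{5}$$

*If $0<|\rho|<1$, this error tends to zero if and only if $k\to\infty$ and $k/n\to0$.*

**Proof**

Condition on $J$ and on the set of indices $i$ with $x_i\in I_J$. The selected $y_i$ and $g(X)$ are again independent with common mean $a_J$, and each selected $y_i$ has the law of $Y$ given $J$. The conditional mean squared error is therefore $\operatorname{Var}(g(X)|J)$, plus $\operatorname{Var}(Y|J)/N$ if $N\ge1$, or plus $a_J^2$ if $N=0$. The count $N$ has the stated binomial law for every value of $J$, so it is independent of $J$. Averaging gives (5).

Let $0<|\rho|<1$. As in Corollary 2, the first term of (5) vanishes in the limit exactly when $k\to\infty$. In that case $c\to\mu_Y^2+\rho^2\sigma_Y^2>0$ and $v\to(1-\rho^2)\sigma_Y^2>0$. The other two terms then vanish exactly when $E[1/\max(N,1)]\to0$, that is, when $N\to\infty$ in probability. Since $\operatorname{Var}(N)\le E(N)=n/k$, the inequalities of Markov and Chebyshev show that this is equivalent to $n/k\to\infty$. ∎

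**Example**

Take standard marginals, $\rho=0$, $n=1$ and $k=2$. Formula (3) gives $2$, whereas (5) gives $1/2$. Thus the exact formula of [1] requires the denominator $n/k$, although its consistency criterion holds for both denominators.

## 5 Conclusion

Given the interval that contains $X$, the OLP estimator and the conditional expectation are independent and have the same mean. For known percentiles and denominator $n/k$, this fact and one Gaussian integral give the formula of [1]. It also explains the factor $1+1/n$: the same squared mean is subtracted once from the second moment of the target, and once, with weight $1/n$, from that of the summands. Fatou's lemma then yields the consistency criterion. Percentiles estimated from the sample lie outside the hypotheses of Proposition 1 of [1], and we make no claim about them.
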